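# Extreme geometric quantiles of arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact asymptotics for the norm of an extreme geometric quantile are known when the distribution has a finite covariance matrix or a regularly varying density. We remove these assumptions. For every distribution not carried by a line, this norm is an ordinary quantile of an explicit real random variable, up to factors $1+\mathrm o(1)$ in the value and in the tail probability. This yields a necessary and sufficient condition for the formula of Girard and Stupfler to hold in a given direction. We then find all the distributions whose quantile contours converge under a regularly varying normalization. Except for the tail index one, they form exactly the domains of attraction of the stable laws, and the limit contour determines the stable law up to translation. For the index one, the class is strictly larger and the limit contour depends on only $d+1$ parameters.

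**AMS Subject Classifications:** 62H05, 62G32, 60E07.

**Keywords:** Geometric quantile, extreme quantile, regular variation, Tauberian theorem.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, whose distribution is not carried by a line. Chaudhuri (1996) defined the geometric quantile of order $\alpha\in[0,1)$ in the direction $u\in S^{d-1}$ as

$$q(\alpha u)=\arg\min_{y\in\mathbb R^d}\ \big\{\mathbb E(\|X-y\|-\|X\|)-\alpha\langle u,y\rangle\big\}.\tag{1}$$

The minimizer exists and is unique, see Theorem 1 in Paindaveine and Virta (2021). It is equivariant under translations and rotations, and the map $q$ determines the distribution of $X$ (Koltchinskii, 1997).

We are interested in the limit $\alpha\to1$. Girard and Stupfler (2017) proved that, if a non-atomic $X$ has a finite covariance matrix $\Sigma$, then

$$(1-\alpha)\|q(\alpha u)\|^2\to\tfrac12(\operatorname{tr}\Sigma-u'\Sigma u).\tag{2}$$

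They also expanded the direction of $q(\alpha u)$. Girard and Stupfler (2015) obtained counterparts of these results for infinite variances, assuming that $X$ has a regularly varying density. Paindaveine and Virta (2021) showed, allowing atoms, that $q(\alpha u)$ goes to infinity in the direction $u$. Singha *et al.* (2023, 2026) computed further terms under moment conditions and gave moment-free bounds on $\|q(\alpha u)\|$, which in general are not of the same order. To our knowledge, no asymptotic formula covering all distributions is available, and no converse to these results is known.

This paper settles both questions. We first reduce the norm of an extreme geometric quantile to a univariate quantile, uniformly in $u$ and with no further assumption on $X$. The reduction identifies the exact range of validity of (2). We then characterize the convergence of rescaled quantile contours in terms of the tail of $X$, and determine how much of that tail can be recovered from the limit.

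Section 2 contains the statements, Section 3 some examples, and Section 4 the proofs.

## 2 Main results

Write $q_\delta(u)=q((1-\delta)u)$, $\Pi_ux=x-\langle x,u\rangle u$ and $U(x)=x/\|x\|$, with $U(0)=0$. Let

$$v(u)=\mathbb E\|\Pi_uX\|^2\in(0,\infty].$$

We call $X$ *centered* if $\mathbb E(\Pi_uX)=0$ whenever $v(u)<\infty$. A translation always achieves this. If $\mathbb E\|X\|<\infty$, subtract the mean. Otherwise, the inequality

$$\|\Pi_{u_1}x\|^2+\|\Pi_{u_2}x\|^2\ge(1-|\langle u_1,u_2\rangle|)\|x\|^2\tag{3}$$

shows that $v$ is finite for at most one pair $\pm u$, and we subtract $\mathbb E(\Pi_uX)$ if there is one. We therefore assume throughout, without loss of generality, that $X$ is centered.

Let $T$ be independent of $X$, with density $\frac12(1+s^2)^{-3/2}$. Up to scale, this is the Student distribution with two degrees of freedom, whose elementary properties can be found in Jones (2002). In particular,

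$$\mathbb P(T>s)=\frac12\Big(1-\frac{s}{\sqrt{1+s^2}}\Big),\tag{4}$$

which is at most $1/(4s^2)$ for $s>0$ and is equivalent to this bound at infinity. Define

$$Y_u=\langle X,u\rangle+T\,\|\Pi_uX\|,$$

and let $Q_u(\delta)$ be the quantile of order $1-\delta/2$ of $Y_u$, so that

$$Q_u(\delta)\le s\iff2\,\mathbb P(Y_u>s)\le\delta.\tag{5}$$

**Theorem 1.**

*(i) For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and all $u\in S^{d-1}$,*

$$(1-\varepsilon)\,Q_u((1+\varepsilon)\delta)\le\|q_\delta(u)\|\le(1+\varepsilon)\,Q_u((1-\varepsilon)\delta)\quad\text{and}\quad\|U(q_\delta(u))-u\|\le\varepsilon\sqrt\delta.$$

*(ii) If $\mathbb P(\|X\|>s)=\mathrm O(s^{-1/2})$, then $\|q_\delta(u)\|/Q_u(\delta)\to1$ as $\delta\to0$, uniformly in $u$.*

*(iii) The condition in (ii) is sharp. For every function $\omega$ tending to infinity, there are a centered $X$ with $\mathbb P(\|X\|>s)=\mathrm O(\omega(s)s^{-1/2})$ and a direction $u$ such that $\limsup_{\delta\to0}\|q_\delta(u)\|/Q_u(\delta)=\infty$.*

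Theorem 1 explains the rate in (2). When $X$ is square integrable, the tail of $Y_u$ is dictated by that of $T$, as in the lemma of Breiman (1965). Without integrability we obtain the following.

**Corollary 1.**

*(i) For every $u\in S^{d-1}$, the identity*

$$\limsup_{\delta\to0}\delta\|q_\delta(u)\|^2=\frac{v(u)}2+2\limsup_{s\to\infty}s^2\,\mathbb P(\langle X,u\rangle>s)$$

*holds in $(0,\infty]$, and so does the same identity with lower limits.*

*(ii) For $0<\beta<2$, one has $\sup_u\|q_\delta(u)\|=\mathrm O(\delta^{-1/\beta})$ if and only if $\mathbb P(\|X\|>s)=\mathrm O(s^{-\beta})$.*

The right-hand side of (2) is $v(u)/2$. Hence, when $v(u)<\infty$, the convergence $\delta\|q_\delta(u)\|^2\to v(u)/2$ holds if and only if $\mathbb P(\langle X,u\rangle>s)=\mathrm o(s^{-2})$. The left tail of $\langle X,u\rangle$ plays no role. Under the tail condition of (ii), Corollary 3.2 in Singha *et al.* (2026) gives the weaker bounds $\mathrm O(\delta^{-1-1/\beta-\varepsilon})$ and, for a finite mean, $\mathrm O(\delta^{-1})$.

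We turn to limit contours. Let $\beta>0$ and let $a$ be a positive measurable function such that $a(\lambda\delta)/a(\delta)\to\lambda^{-1/\beta}$ as $\delta\to0$, for all $\lambda>0$. For $s>0$, define a measure on $S^{d-1}$ by

$$\sigma_{\delta,s}=s^\beta\delta^{-1}\,\mathbb P(\|X\|>s\,a(\delta),\ U(X)\in\cdot\,).$$

Multivariate regular variation with normalization $a$ is the following condition.

$(RV_\beta)$ There is a finite measure $\sigma\neq0$ such that $\sigma_{\delta,s}\to\sigma$ weakly as $\delta\to0$, for every $s>0$.

We define a condition $(D_\beta)$ for $0<\beta\le2$.

- For $\beta\in(0,1)\cup(1,2)$, it is $(RV_\beta)$.
- For $\beta=2$, it requires that $\sigma_{\delta,s}\to0$ for every $s>0$, and that $\delta^{-1}a(\delta)^{-2}\,\mathbb E(XX'\mathbb 1_{\{\|X\|\le a(\delta)\}})$ converges to a matrix $\Sigma\ne0$.
- For $\beta=1$, it requires that $\sigma_{\delta,s}-\sigma_{\delta,1}\to0$ weakly for every $s>0$, that $\sigma_{\delta,1}(S^{d-1})\to c\in(0,\infty)$, and that $\int\theta\,\sigma_{\delta,1}(d\theta)\to b\in\mathbb R^d$.

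**Theorem 2.** *The following statements are equivalent, all limits being taken as $\delta\to0$.*

*(a) For almost every $u$, $\|q_\delta(u)\|/a(\delta)$ has a finite limit $\ell(u)$, and $\ell$ is not almost everywhere zero.*

*(b) $q_\delta(u)/a(\delta)\to\ell(u)u$ uniformly on $S^{d-1}$, for a continuous function $\ell\ge0$ which is not identically zero.*

*(c) $\beta\le2$ and $(D_\beta)$ holds.*

*In that case,*

$$\ell(u)^\beta=\begin{cases}\frac12(\operatorname{tr}\Sigma-u'\Sigma u)&\text{if }\beta=2,\\[2pt] 2\int\mathbb E\big[(\langle\theta,u\rangle+T\|\Pi_u\theta\|)_+^\beta\big]\,\sigma(d\theta)&\text{if }\beta\notin\{1,2\},\\[2pt] c+\langle b,u\rangle&\text{if }\beta=1,\end{cases}\tag{6}$$

*and $\ell$ determines $\Sigma$, $\sigma$ or $(c,b)$, respectively.*

For $\beta\ne1$, $(D_\beta)$ is the classical criterion for the sum of $n$ independent copies of $X$, recentered and divided by $a(1/n)$, to converge to a $\beta$-stable law other than a point mass (Rvačeva, 1962; Meerschaert and Scheffler, 2001). Extreme quantile contours thus converge exactly when sums do. Formula (2) is the implication (c) $\Rightarrow$ (a) for $a(\delta)=\delta^{-1/2}$, and the magnitude results of Girard and Stupfler (2015) correspond to that implication for regularly varying densities. The exceptional role of $\beta=1$ recalls that of integer indices when regular variation is tested on linear projections (Basrak *et al.*, 2002; Hult and Lindskog, 2006).

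Our last result concerns the direction. It shows in particular where the information lost at $\beta=1$ is to be found. Let $\nu^\sigma$ be the measure on $\mathbb R^d\setminus\{0\}$ given by $\nu^\sigma(\|x\|>s,\ U(x)\in\cdot\,)=s^{-\beta}\sigma$, and set

$$W_\delta(u)=\frac{q_\delta(u)-\|q_\delta(u)\|u-\mathbb E(\Pi_uX\,\mathbb 1_{\{\|X\|\le a(\delta)\}})}{\delta\,a(\delta)}.$$

**Theorem 3.** *Assume that the equivalent statements of Theorem 2 hold.*

*(i) Let $\ell(u)>0$. If $\beta=2$, then $W_\delta(u)\to\Pi_u\Sigma u/\ell(u)$. If $\beta<2$ and $(RV_\beta)$ holds, then*

$$W_\delta(u)\to W(u)=\int\Big(\frac{\ell(u)}{\|x-\ell(u)u\|}-\mathbb 1_{\{\|x\|\le1\}}\Big)\Pi_ux\ \nu^\sigma(dx).\tag{7}$$

*(ii) If $\beta=1$, then $(RV_1)$ holds if and only if $W_\delta(u)$ converges for almost every $u$. The pair $(\ell,W)$ then determines $\sigma$.*

Expansions of the type (i) were obtained by Singha *et al.* (2023, Theorem 2.5) for square integrable vectors, and by Girard and Stupfler (2015) for regularly varying densities.

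## 3 Examples and illustrations

### 3.1 At the edge of square integrability

Let $d=2$ and $u_\theta=(\cos\theta,\sin\theta)'$. Take $X=(X_1,X_2)'$ with independent coordinates, where $\mathbb P(X_1>s)=s^{-2}$ for $s\ge1$ and $X_2$ is uniform on $\{-1,1\}$. Then $(D_2)$ holds with $a(\delta)^2=\delta^{-1}\log(1/\delta)$ and $\Sigma=\operatorname{diag}(1,0)$. Theorem 2 gives

$$\delta\|q_\delta(u_\theta)\|^2\sim\tfrac12\sin^2\theta\,\log(1/\delta)\quad\text{if }\sin\theta\ne0.$$

In the two remaining directions, Corollary 1 gives $\delta\|q_\delta(u_0)\|^2\to5/2$ and $\delta\|q_\delta(u_\pi)\|^2\to1/2$, although $v(u_0)=v(u_\pi)=1$. The rate in (2) can therefore persist with a different constant.

### 3.2 Tails of index one

If $X$ has $d$ independent standard Cauchy coordinates, then $(D_1)$ holds with $a(\delta)=1/\delta$, $c=2d/\pi$ and $b=0$. Hence $\delta\|q_\delta(u)\|\to2d/\pi$ for all $u$. The contours become spherical even though the large values of $X$ cluster along the axes.

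Regular variation is not even needed. Let $X=\xi R\,u_{\sqrt{\log R}}$ in the plane, where $\mathbb P(R>s)=1/s$ for $s\ge1$ and $\xi$ is an independent uniform sign. Take $a(\delta)=1/\delta$. For each $s$, the difference between $\sigma_{\delta,s}$ and the uniform law on the two points $\pm u_{\sqrt{\log(1/\delta)}}$ tends weakly to zero. These points rotate forever, so $(RV_1)$ fails. Yet $(D_1)$ holds with $c=1$ and $b=0$, so that $\delta q_\delta(u)\to u$ uniformly.

## 4 Proofs

We shall use the elementary inequality

$$\|U(x)-U(y)\|\le2\|x-y\|/\|y\|,\qquad y\ne0.\tag{8}$$

Let $K(x,u)=\mathbb P(\langle x,u\rangle+T\|\Pi_ux\|>1)$, so that $\mathbb P(Y_u>s)=\mathbb EK(X/s,u)$ for $s>0$. By (4), for $x\ne u$,

$$K(x,u)=\tfrac12\big(1-\langle U(u-x),u\rangle\big)=\tfrac14\|U(u-x)-u\|^2.\tag{9}$$

In particular $K(x,u)\ge\|\Pi_ux\|^2/(4(1+\|x\|)^2)$ for all $x$. Together with (3) and (8), this gives

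$$K(x,u)\le\min(1,\|x\|^2),\qquad K(x,u_1)+K(x,u_2)\ge\frac{1-|\langle u_1,u_2\rangle|}{16}\min(1,\|x\|^2).\tag{10}$$

Let now $q=q_\delta(u)$, and write

$$r=\|q\|,\qquad t=\langle q,u\rangle,\qquad w=\Pi_uq,\qquad\rho=\|X-q\|.$$

The derivative at $q$ of the objective function in (1), in the direction $h$, is $\langle\mathbb EU(q-X)-(1-\delta)u,h\rangle+\mathbb P(X=q)\|h\|$. It is nonnegative for every $h$, so

$$\|\mathbb EU(q-X)-(1-\delta)u\|\le\mathbb P(X=q).\tag{11}$$

Let $V=U(q-X)$ on $\{X\ne q\}$. By (11), we can give $V$ a constant value of norm at most one on $\{X=q\}$ so that $\mathbb EV=(1-\delta)u$. Then

$$\mathbb E(\Pi_uV)=0,\qquad\mathbb E\|\Pi_uV\|^2\le\mathbb E\|V-u\|^2\le2\delta.\tag{12}$$

A related variance identity is Proposition 3.6 in Singha *et al.* (2026). For $r>0$, set

$$J=\mathbb E\Big(\|\Pi_uV\|^2\frac r{r+\rho}\Big)\le2\delta.$$

The next two lemmas lead to Theorem 1.

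**Lemma 1.** *If $r>0$ and $\varepsilon\in(0,1)$, then*

$$2\,\mathbb P(Y_u>t+2\varepsilon r)\le\delta-\frac{\varepsilon J}2+\frac{\|w\|^2}{\varepsilon^2r^2},\qquad2\,\mathbb P(Y_u>t-2\varepsilon r)\ge\delta+\frac{\varepsilon J}2-\frac{\|w\|^2}{\varepsilon^2r^2}.$$

**Proof of Lemma 1.** Let $\kappa=\|\Pi_uX-w\|=\rho\|\Pi_uV\|$ and $Y^*=\langle X,u\rangle+T\kappa$. For $h>0$, put

$$p=\frac{1-\langle V,u\rangle}2,\qquad\gamma=\frac{\|\Pi_uV\|^2}4\,\frac h{\rho+h}.$$

We claim that

$$\mathbb P(Y^*>t+h\mid X)\le p-\gamma,\qquad\mathbb P(Y^*>t-h\mid X)\ge p+\gamma.\tag{13}$$

If $\kappa>0$, then (4) gives $\mathbb P(Y^*>t\mid X)=p$. The conditional density of $Y^*$ at $t+s$ is $\frac12\kappa^2\|q+su-X\|^{-3}\ge\frac12\kappa^2(\rho+|s|)^{-3}$. Each of the intervals $(t-h,t]$ and $(t,t+h]$ thus has conditional probability at least

$$\frac{\|\Pi_uV\|^2}4\Big(1-\frac{\rho^2}{(\rho+h)^2}\Big)\ge\gamma,$$

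which proves (13). If $\kappa=0<\rho$, then $\gamma=0$ and $p=\mathbb 1_{\{Y^*>t\}}$, so (13) is clear. If $\rho=0$, then $Y^*=t$, and (13) follows from $\|\Pi_uV\|^2\le1-\langle V,u\rangle^2\le2(1\pm\langle V,u\rangle)$.

Take $h=\varepsilon r$. Then $\mathbb Ep=\delta/2$ and $\mathbb E\gamma\ge\varepsilon J/4$. Moreover $|Y^*-Y_u|\le|T|\,\|w\|$, and $\mathbb P(|T|\,\|w\|>h)\le\|w\|^2/(2h^2)$. Taking expectations in (13) gives the result. ■

**Lemma 2.** *Along any sequence of pairs $(\delta,u)$ such that $\delta\to0$ and $u\to u_0$:*

*(i) $r\to\infty$, $t/r\to1$ and $\liminf r^2J\ge v(u_0)/2$;*

*(ii) $\|w\|=\mathrm o(r\sqrt\delta)$;*

*(iii) if $\mathbb P(\|X\|>s)=\mathrm O(s^{-1/2})$, then $\|w\|=\mathrm o(r\sqrt J)$.*

**Proof of Lemma 2.** Let $A=\{\|X\|\le M\}$, with $M$ so large that $\mathbb P(A)>0$, and let $(\tilde X,\tilde A)$ be an independent copy of $(X,A)$. The function

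$$v_M(u)=\min_z\mathbb E(\|\Pi_uX-z\|^2\mathbb 1_A)=\frac{\mathbb E(\|\Pi_u(X-\tilde X)\|^2\mathbb 1_{A\cap\tilde A})}{2\,\mathbb P(A)}$$

is continuous in $u$. As $M\to\infty$, it tends to $\frac12\mathbb E\|\Pi_u(X-\tilde X)\|^2$. This limit equals $v(u)$, by centering if $v(u)<\infty$ and by Fubini's theorem otherwise.

On $A$ we have $\rho\le r+M$. Therefore

$$2\delta\ge\frac{v_M(u)}{(r+M)^2},\qquad J\ge\frac r{2r+M}\,\frac{v_M(u)}{(r+M)^2}.$$

The first inequality, with $M$ large, shows that $r\to\infty$. The second gives $\liminf r^2J\ge v_M(u_0)/2$, and we let $M\to\infty$. By (8) and bounded convergence, $\mathbb EV-U(q)\to0$, so $t/r\to1$. This proves (i).

For $r>M$, the identity in (12) reads

$$w\,\mathbb E(\mathbb 1_A\,r/\rho)=\mathbb E(\Pi_uX\,\mathbb 1_A\,r/\rho)-r\,\mathbb E(\Pi_uV\,\mathbb 1_{A^c}),$$

and $r/\rho\to1$ uniformly on $A$. Let $\Delta$ be either $2\delta$ or $J$. Since $\Delta\ge J$, part (i) yields

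$$\mathbb P(A)\limsup\frac{\|w\|}{r\sqrt\Delta}\le\sqrt{\frac2{v(u_0)}}\,\|\mathbb E(\Pi_{u_0}X\,\mathbb 1_A)\|+\limsup\frac{\mathbb E(\|\Pi_uV\|\mathbb 1_{A^c})}{\sqrt\Delta}.\tag{14}$$

The first term on the right is zero if $v(u_0)=\infty$. Otherwise it tends to zero as $M\to\infty$, because $X$ is centered. For $\Delta=2\delta$, the second term is at most $\mathbb P(A^c)^{1/2}$, by (12) and the Cauchy–Schwarz inequality. Letting $M\to\infty$ proves (ii).

For (iii), choose $C$ such that $\mathbb P(\|X\|>s)\le Cs^{-1/2}$ for all $s>0$. Fix $\eta>0$ and set $R=\eta^2r^2$. Then $\mathbb E(\|X\|\mathbb 1_{\{\|X\|\le R\}})\le2C\eta r$. Since $(r+\rho)/r\le2+\|X\|/r$, the Cauchy–Schwarz inequality gives

$$\mathbb E(\|\Pi_uV\|\mathbb 1_{\{M<\|X\|\le R\}})\le\sqrt J\,\big(2\,\mathbb P(A^c)+2C\eta\big)^{1/2}.$$

The event $\{\|X\|>R\}$ has probability at most $C/(\eta r)$. If $v(u_0)=\infty$, this is $\mathrm o(\sqrt J)$ by (i). If $v(u_0)<\infty$, note that eventually $\rho\ge\|X\|/2$ on this event, so that

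$$\|\Pi_uV\|\le\frac{2\|\Pi_{u_0}X\|}R+\frac{2r}R+2\|\Pi_u-\Pi_{u_0}\|$$

there. Hence $\mathbb E(\|\Pi_uV\|\mathbb 1_{\{\|X\|>R\}})=\mathrm O(r^{-2})+\mathrm o(r^{-1})$, which is again $\mathrm o(\sqrt J)$. We now use (14) with $\Delta=J$, and let $\eta\to0$ and $M\to\infty$. ■

**Proof of Theorem 1.** By compactness of the sphere, it is enough to prove (i) and (ii) along sequences as in Lemma 2. Fix $\varepsilon\in(0,1/3)$. Lemma 1, Lemma 2(i)–(ii) and (5) show that, eventually,

$$Q_u((1+\varepsilon)\delta)\le t+2\varepsilon r\le(1+2\varepsilon)r,\qquad Q_u((1-\varepsilon)\delta)\ge t-2\varepsilon r\ge(1-3\varepsilon)r.$$

Since $\varepsilon$ is arbitrary and $Q_u$ is nonincreasing, the bounds on the norm follow. Moreover $\|U(q)-u\|\le\sqrt2\,\|w\|/r=\mathrm o(\sqrt\delta)$ as soon as $t\ge0$. This proves (i).

Under the assumption of (ii), Lemma 2 shows that $\|w\|^2/(\varepsilon r)^2<\varepsilon J/2$ eventually. Lemma 1 then gives $|Q_u(\delta)-t|\le2\varepsilon r$, which proves (ii).

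For (iii), start from $R_0=p_0=1$. Choose $R_k>R_{k-1}$ inductively, so large that $p_k=(kR_{k-1}/R_k)^{1/2}$ satisfies

$$p_k\le p_{k-1}/2\qquad\text{and}\qquad\omega\ge(kR_{k-1})^{1/2}\ \text{ on }[p_k^{-2},\infty).$$

Let $e_1,e_2$ be orthonormal. Let $X=R_ke_2$ with probability $p_k-p_{k+1}$ for $k\ge1$, and $X=\pm e_1$ with probability $(1-p_1)/2$ each. The function $v$ is finite only at $\pm e_2$, so $X$ is centered. For $R_{k-1}\le s<R_k$ we have $\sqrt s\,\mathbb P(\|X\|>s)=\sqrt s\,p_k\le\max(1,\omega(s))$.

Take $u=e_1$, $p=p_k$ and $\delta=p+p^2/4$. Let $F=\{\|X\|\ge R_k\}$, which has probability $p$. The symmetry of $T$ on $F$, and (10) on $F^c$, give $2\,\mathbb P(Y_u>s)\le p+2R_{k-1}^2/s^2$ for $s>0$. Since $\mathbb P(Y_u>0)=1/2$, it follows that

$$0<Q_u(\delta)\le3R_{k-1}/p.$$

Suppose that $r\le pR_k/16$. Then $\|V+e_2\|\le p/8$ on $F$ by (8), and therefore

$$1-p\ge\|\mathbb E(V\mathbb 1_{F^c})\|\ge\sqrt{(1-\delta)^2+p^2}-\frac{p^2}8\ge1-\delta+\frac{p^2}2-\frac{p^2}8=1-p+\frac{p^2}8.$$

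This is impossible. Hence $r/Q_u(\delta)\ge p^2R_k/(48R_{k-1})=k/48$. ■

**Proof of Corollary 1.** (i) If $v(u)=\infty$, use Lemma 2(i) and $J\le2\delta$. Let now $v(u)<\infty$. By Theorem 1(i), $\delta\|q_\delta(u)\|^2$ has the same upper and lower limits as $\delta Q_u(\delta)^2$. By (5), these are the upper and lower limits of $2s^2\mathbb P(Y_u>s)$ as $s\to\infty$.

Write $L=\langle X,u\rangle$ and $H=T\|\Pi_uX\|$. Dominated convergence gives $s^2\mathbb P(H>s)\to v(u)/4$ and, for $\varepsilon\in(0,1)$,

$$\mathbb P(|L|>\varepsilon s,\ |H|>\varepsilon s)\le\frac{\mathbb E(\|\Pi_uX\|^2\mathbb 1_{\{|L|>\varepsilon s\}})}{2\varepsilon^2s^2}=\mathrm o(s^{-2}).$$

Outside this event, $L+H>s$ implies that $L$ or $H$ exceeds $(1-\varepsilon)s$. Also outside it, the events $\{L>(1+\varepsilon)s\}$ and $\{H>(1+\varepsilon)s\}$ are disjoint, and each implies $L+H>s$. Up to $\mathrm o(s^{-2})$, the probability $\mathbb P(Y_u>s)$ thus lies between the two quantities

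$$\mathbb P(L>(1\pm\varepsilon)s)+\mathbb P(H>(1\pm\varepsilon)s).$$

Multiply by $2s^2$, let $s\to\infty$ and then $\varepsilon\to0$.

(ii) By Theorem 1(i) and (5), the bound on the quantiles is equivalent to $\sup_u\mathbb P(Y_u>s)=\mathrm O(s^{-\beta})$. By (10), this means that $\mathbb E\min(1,\|X\|^2/s^2)=\mathrm O(s^{-\beta})$. This expectation equals $2s^{-2}\int_0^sz\,\mathbb P(\|X\|>z)\,dz$ and is at least $\mathbb P(\|X\|>s)$. As $\beta<2$, the result follows. ■

To prove Theorem 2, we introduce

$$\nu_\delta=\delta^{-1}\mathbb P(X/a(\delta)\in\cdot\,),\qquad N_\delta(s,u)=\frac2\delta\,\mathbb P(Y_u>s\,a(\delta))=2\int K(x/s,u)\,\nu_\delta(dx).$$

Lemma 3 transfers the problem from $q_\delta$ to $N_\delta$.

**Lemma 3.** *Let $l\in[0,\infty)$.*

*(i) If $u$ is fixed and $\|q_\delta(u)\|/a(\delta)\to l$ as $\delta\to0$, then $N_\delta(s,u)\to(l/s)^\beta$ for all $s>0$.*

*(ii) If $N_\delta(s,u)\to(l/s)^\beta$ for all $s>0$ along a sequence of pairs $(\delta,u)$ with $\delta\to0$, then $\|q_\delta(u)\|/a(\delta)\to l$ along this sequence.*

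**Proof of Lemma 3.** By (5), $N_\delta(s,u)\le\lambda$ if and only if $Q_u(\lambda\delta)\le s\,a(\delta)$. Moreover $Q_u(\lambda\delta)>0$ eventually, by Theorem 1(i). The stated convergence of $N_\delta$ is therefore equivalent to

$$Q_u(\lambda\delta)/a(\delta)\to l\lambda^{-1/\beta}\quad\text{for all }\lambda>0.$$

Part (ii) now follows from Theorem 1(i). Part (i) follows from the regular variation of $a$ and from the same theorem, written as

$$(1+\varepsilon)^{-1}\|q_{\lambda\delta/(1-\varepsilon)}(u)\|\le Q_u(\lambda\delta)\le(1-\varepsilon)^{-1}\|q_{\lambda\delta/(1+\varepsilon)}(u)\|.\qquad■$$

A Lévy measure is a measure on $\mathbb R^d\setminus\{0\}$ which integrates $\min(1,\|x\|^2)$. The next lemma is the key to the converse implication. Deriving regular variation from compactness and a uniqueness property is a standard Tauberian scheme, see Jacobsen *et al.* (2009). Related inversion results for probability measures are in Koltchinskii (1997) and Konen (2025).

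**Lemma 4.** *Let $\nu_1,\nu_2$ be Lévy measures such that $\int K(x/s,u)\,\nu_1(dx)=\int K(x/s,u)\,\nu_2(dx)$ for almost every $(s,u)$. Then, for every $\lambda>0$ and every Borel set $B$ bounded away from the origin,*

$$\lambda(\nu_1-\nu_2)(\lambda B)=(\nu_1-\nu_2)(B).$$

**Proof of Lemma 4.** For $y\notin\{0,x\}$, (9) gives

$$\Lambda(x,y):=2\|y\|\,K(x/\|y\|,U(y))=\big\langle y,\nabla_y(\|y\|-\|y-x\|)\big\rangle.$$

By (10), $0\le\Lambda(x,y)\le2(\|y\|+\|y\|^{-1})\min(1,\|x\|^2)$. Note that $\|y\|^{-1}$ is locally integrable, as $d\ge2$.

For $g\in C_c^\infty(\mathbb R^d\setminus\{0\})$, let $\hat g(y)=\int e^{i\langle\xi,y\rangle}g(\xi)\,d\xi$. Away from the origin, the Fourier transform of the norm is $-c_d\|\xi\|^{-d-1}$ for a constant $c_d>0$ (Gelfand and Shilov, 1964). Thus

$$\int\|y-x\|\,\hat g(y)\,dy=-c_d\int e^{i\langle\xi,x\rangle}g(\xi)\,\|\xi\|^{-d-1}d\xi.$$

Let $g_1(\xi)=\langle\xi,\nabla g(\xi)\rangle$. Then $\operatorname{div}(y\,\hat g(y))=-\hat g_1(y)$, and an integration by parts yields

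$$\int\Lambda(x,y)\,\hat g(y)\,dy=c_d\int(e^{i\langle\xi,x\rangle}-1)\,g_1(\xi)\,\|\xi\|^{-d-1}d\xi.$$

Given $f\in C_c^\infty(\mathbb R^d\setminus\{0\})$, choose $g(\xi)=\int_1^\lambda f(s\xi)\,ds/s$, so that $g_1(\xi)=f(\lambda\xi)-f(\xi)$. After a change of variables, the right-hand side becomes

$$c_d\int\chi(\xi,x)f(\xi)\,\|\xi\|^{-d-1}d\xi,\qquad\chi(\xi,x)=\lambda(e^{i\langle\xi,x\rangle/\lambda}-1)-(e^{i\langle\xi,x\rangle}-1).$$

We have $\chi(\xi,x)=\mathrm O(\min(1,\|x\|^2))$, locally uniformly in $\xi$. We may therefore integrate both sides with respect to $\nu_j(dx)$ and apply Fubini's theorem. By assumption, the left-hand side does not depend on $j$. Since $f$ is arbitrary, the continuous functions $\int\chi(\cdot,x)\,\nu_j(dx)$, $j=1,2$, coincide.

This means that the Lévy–Khintchine exponents of the Lévy measures $\lambda\nu_1(\lambda\,\cdot)+\nu_2$ and $\lambda\nu_2(\lambda\,\cdot)+\nu_1$ differ only by a drift term. By uniqueness in the Lévy–Khintchine formula (Sato, 1999, Theorem 8.1), these two measures are equal. ■

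**Proof of Theorem 2.** *Step 1: limit pairs.* Suppose that, for some constant $C$,

$$\limsup_{\delta\to0}\int\min(1,\|x\|^2/s^2)\,\nu_\delta(dx)\le Cs^{-\beta}\quad\text{for all }s>0.\tag{15}$$

Along any sequence $\delta\to0$, the images of $\min(1,\|x\|^2)\nu_\delta(dx)$ under $x\mapsto(\|x\|,U(x))$ are bounded and tight on $[0,\infty)\times S^{d-1}$. By Prokhorov's theorem, they converge along a subsequence. The part of the limit on $\{0\}\times S^{d-1}$ gives a positive semidefinite matrix $\Sigma$, and the rest gives a Lévy measure $\nu$, with the following property. Whenever $\nu(\|x\|=s)=0$, we have $\nu_\delta\to\nu$ weakly on $\{\|x\|>s\}$ and

$$\int_{\|x\|\le s}xx'\,\nu_\delta(dx)\to\Sigma+\int_{\|x\|\le s}xx'\,\nu(dx).$$

We call $(\Sigma,\nu)$ a *limit pair*.

Let $F_\delta$ be uniformly bounded measurable functions with $F_\delta(x)=x'\Gamma_\delta x+\mathrm O(\|x\|^3)$ near the origin, uniformly in $\delta$, where $\Gamma_\delta\to\Gamma$. Assume that, outside a closed $\nu$-null set, $F_\delta$ converges locally uniformly to a continuous function $F$. Splitting the integral at $\|x\|=s$ and letting $s\to0$ gives

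$$\int F_\delta\,d\nu_\delta\to\operatorname{tr}(\Gamma\Sigma)+\int F\,d\nu.\tag{16}$$

In particular, (15) implies

$$\operatorname{tr}\Sigma+\int\min(s^2,\|x\|^2)\,\nu(dx)\le Cs^{2-\beta}\quad\text{for all }s>0.\tag{17}$$

Hence $\Sigma=0$ if $\beta<2$, and $(\Sigma,\nu)=(0,0)$ if $\beta>2$. By (9), $K(x,u)=\frac14\|\Pi_ux\|^2+\mathrm O(\|x\|^3)$. So if $u_\delta\to u$ and $\nu(\{su\})=0$, then (16) gives

$$N_\delta(s,u_\delta)\to N(s,u):=\frac{\operatorname{tr}\Sigma-u'\Sigma u}{2s^2}+2\int K(x/s,u)\,\nu(dx).\tag{18}$$

For a pair $(0,\nu^\sigma)$, Fubini's theorem yields

$$N(s,u)=2s^{-\beta}\int\mathbb E\big[(\langle\theta,u\rangle+T\|\Pi_u\theta\|)_+^\beta\big]\,\sigma(d\theta).\tag{19}$$

Integrating (4) gives $2\,\mathbb E(z_1+z_2T)_+=z_1+(z_1^2+z_2^2)^{1/2}$. For $\beta=1$, (19) therefore reduces to

$$N(s,u)=s^{-1}\int(1+\langle\theta,u\rangle)\,\sigma(d\theta).\tag{20}$$

*Step 2: (c) implies (b).* If $\beta=2$, then (15) is immediate and the only limit pair is $(\Sigma,0)$.

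If $\beta<2$, then $(D_\beta)$ implies that the tail of $\|X\|$ is regularly varying with index $-\beta$. Karamata's theorem gives $\mathbb E\min(1,\|X\|^2/z^2)\sim\frac2{2-\beta}\mathbb P(\|X\|>z)$ as $z\to\infty$, whence (15). Every limit pair is of the form $(0,\nu^\sigma)$, with $\sigma$ a weak limit point of $\sigma_{\delta,1}$.

In all cases $\nu$ has no atom, and (18)–(20) give $N(s,u)=(\ell(u)/s)^\beta$ for every limit pair, with $\ell$ as in (6). By Lemma 3(ii), $\|q_\delta(u_\delta)\|/a(\delta)\to\ell(u)$ whenever $\delta\to0$ and $u_\delta\to u$. Thus $\ell$ is continuous and the convergence is uniform. The limit pairs are nonzero, so $\ell\not\equiv0$ by (3) and (10). The direction is handled by Theorem 1(i). This proves (b), which clearly implies (a).

*Step 3: (a) implies (c).* Apply Lemma 3(i) in two non-collinear directions where the limit in (a) exists. With (10), this gives (15). Let $(\Sigma,\nu)$ be any limit pair. Since $\nu$ has countably many atoms, (18) and Lemma 3(i) show that

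$$N(s,u)=(\ell(u)/s)^\beta\quad\text{for almost every }u\text{ and all }s>0.\tag{21}$$

Hence $(\Sigma,\nu)\ne(0,0)$, and so $\beta\le2$.

Let $\beta=2$. Multiply (21) by $s^2$ and let $s\to0$. By (10) and dominated convergence, $\ell(u)^2=\frac12(\operatorname{tr}\Sigma-u'\Sigma u)$ almost everywhere. This determines $(\operatorname{tr}\Sigma)I-\Sigma$, and hence $\Sigma$ because $d\ge2$. Going back to (21), we get $\int K(x,u)\,\nu(dx)=0$ for almost every $u$, so $\nu=0$ by (10). There is thus a single limit pair $(\Sigma,0)$, and $(D_2)$ holds.

Let $\beta<2$, so that $\Sigma=0$. By (21), Lemma 4 applies to $\nu$ and $s^\beta\nu(s\,\cdot)$, for any $s>0$. Fix a Borel set $\Theta\subset S^{d-1}$, and put $B=\{\|x\|>1,\ U(x)\in\Theta\}$ and $G(\lambda)=\lambda\nu(\lambda B)$. The lemma and (17) give

$$G(s\lambda)-G(s)=s^{1-\beta}\big(G(\lambda)-G(1)\big),\qquad0\le G(\lambda)\le C\lambda^{1-\beta}.$$

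Letting $\lambda\to0$ if $\beta<1$, or $\lambda\to\infty$ if $\beta>1$, we obtain $G(s)=s^{1-\beta}G(1)$. If $\beta=1$, then $G(\lambda^k)-G(1)=k(G(\lambda)-G(1))$ for every integer $k\ge1$, so the bounded function $G$ is constant. In all cases $\nu=\nu^\sigma$ for a finite measure $\sigma\ne0$. Along the corresponding subsequence, $\sigma_{\delta,s}\to\sigma$ for every $s>0$.

If $\beta\ne1$ and two measures $\sigma_1,\sigma_2$ lead to the same $\ell$, then Lemma 4 gives $(\lambda^{1-\beta}-1)(\sigma_1-\sigma_2)=0$ for all $\lambda$. So $\ell$ determines $\sigma$, the limit pair is unique, and $(RV_\beta)$ holds.

If $\beta=1$, then (20) and (21) show that $\ell$ determines the mass $c$ and the first moment $b$ of $\sigma$. Every sequence $\delta\to0$ therefore has a subsequence along which the three convergences in $(D_1)$ hold, always with the same limits. Hence $(D_1)$ holds. ■

**Proof of Theorem 3.** Let $l=\ell(u)>0$, and work along a sequence with limit pair $(\Sigma,\nu)$. This pair is $(\Sigma,0)$ or $(0,\nu^\sigma)$, so $\nu$ charges neither points nor the unit sphere. Put

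$$y=q_\delta(u)/a(\delta),\qquad\tilde u=U(y),\qquad m=\int_{\|x\|\le1}x\,\nu_\delta(dx).$$

We have $y\to lu$, and $\|\tilde u-u\|=\mathrm o(\sqrt\delta)$ by Theorem 1(i). Since $\nu_\delta$ has mass $1/\delta$, (15) and the Cauchy–Schwarz inequality give $\|m\|=\mathrm O(\delta^{-1/2})$. Consequently,

$$\|y\|-\langle y,u\rangle=\tfrac12\|y\|\,\|\tilde u-u\|^2=\mathrm o(\delta),\qquad\Pi_um-\Pi_u\Pi_{\tilde u}m=\langle m,\tilde u\rangle\Pi_u\tilde u=\mathrm o(1).$$

It follows that $W_\delta(u)=\delta^{-1}\Pi_uy-\Pi_u\Pi_{\tilde u}m+\mathrm o(1)$. By (11), the norm of $\int\Pi_uU(y-x)\,\nu_\delta(dx)$ is at most $\nu_\delta(\{y\})$, which tends to zero. Hence $W_\delta(u)=\int F_\delta\,d\nu_\delta+\mathrm o(1)$, where

$$F_\delta(x)=\Pi_u\big[y-\|y\|\,U(y-x)-\Pi_{\tilde u}x\,\mathbb 1_{\{\|x\|\le1\}}\big].$$

These functions are uniformly bounded. Their Taylor expansions at the origin have no constant or linear term, and their quadratic parts converge to $\langle x,u\rangle\Pi_ux/l$. Outside the unit sphere and the point $lu$, they converge locally uniformly to the integrand in (7). Applying (16) to each coordinate yields

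$$W_\delta(u)\to\frac{\Pi_u\Sigma u}l+\int\Big(\frac l{\|x-lu\|}-\mathbb 1_{\{\|x\|\le1\}}\Big)\Pi_ux\ \nu(dx).\tag{22}$$

Under the assumptions of (i) the limit pair is unique, so (i) follows.

Let now $\beta=1$. The function $\ell(u)=c+\langle b,u\rangle$ vanishes at one point at most, so (i) gives the "only if" part of (ii). For $\theta\ne u$, the substitution $s=l/z$ gives

$$\int_0^\infty\Big(\frac l{\|s\theta-lu\|}-\mathbb 1_{\{s\le1\}}\Big)\frac{ds}s=\lim_{L\to\infty}\Big(\int_0^L\frac{dz}{\|\theta-zu\|}-\log\frac Ll\Big)=\log\frac{2l}{1-\langle\theta,u\rangle}.$$

For the pair $(0,\nu^\sigma)$, the limit in (22) is therefore

$$\log(2\ell(u))\,\Pi_ub-\int\log(1-\langle\theta,u\rangle)\,\Pi_u\theta\ \sigma(d\theta).$$

The last integrand, extended by zero at $\theta=u$, is jointly continuous.

Suppose that two measures $\sigma_1,\sigma_2$, both with mass $c$ and first moment $b$, give the same limit for almost every $u$. Let $\eta=\sigma_1-\sigma_2$ and

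$$\varphi(z)=z+(1-z)\log(1-z)=\sum_{k\ge2}\frac{z^k}{k(k-1)},\qquad|z|\le1.$$

Since $\varphi'(z)=-\log(1-z)$, the $C^1$ function $u\mapsto\int\varphi(\langle\theta,u\rangle)\,\eta(d\theta)$ has zero gradient on the sphere, and is thus constant. We use the positivity of the coefficients of $\varphi$, as in Schoenberg (1942). Integrating this constant against $\eta$, which has zero mass, gives

$$0=\sum_{k\ge2}\frac1{k(k-1)}\Big\|\int\theta^{\otimes k}\,\eta(d\theta)\Big\|^2.$$

All the moments of $\eta$ therefore vanish, and $\eta=0$. So $(\ell,W)$ determines $\sigma$. In particular, if $W_\delta(u)$ converges for almost every $u$, there is a single limit pair and $(RV_1)$ holds. ■
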